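# Limits of Extrapolation in Iterative Proximal Projection With a Nonzero Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative proximal projection (IPP) seeks a sparse vector with $\|\mathbf y-\mathbf{Ax}\|_2\le\epsilon$ by alternating a proximal step and a projection, with step sizes $\mu_z,\mu_x$ and an extrapolation weight $w$. We determine how far the known convergence range for $w\in[0,1]$ can be enlarged when $\epsilon>0$. For $\mu_z<1$ and nonnegative lower semicontinuous semialgebraic penalties, the exact threshold is $\sqrt{(1/\mu_z-1)(2/\mu_x-1)}$. Below it, every bounded run converges. Above it, some non-separable penalty has a periodic orbit with a single measurement. For hard thresholding with step sizes in $[3/4,1]$, the worst-case threshold over full-row-rank matrices of condition number at most $\kappa$ equals $\sqrt{1-\mu_z}+\kappa^{-2}$ up to absolute constant factors. In particular, no positive weight makes unrelaxed IPP with hard thresholding converge for all matrices.**

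***Index Terms*—Sparse signal recovery, iterative proximal projection, extrapolation, hard thresholding, condition number, non-convergence**

## I. Introduction

A common way to recover a sparse signal from noisy measurements $\mathbf y\in\mathbb R^m$ is to solve

$$\min_{\mathbf x\in\mathbb R^n}\ J(\mathbf x)\quad\text{s.t.}\quad \mathbf x\in\mathcal A_\epsilon\triangleq\{\mathbf x:\|\mathbf y-\mathbf{Ax}\|\le\epsilon\},\tag{1}$$

where $m<n$ and $J$ promotes sparsity. Ghayem *et al.* [1] proposed the IPP algorithm for (1), building on [2]. Its distinctive feature is that the proximal step is extrapolated along the last displacement of the *projected* iterate. Their convergence theorem requires $w<1/\max(\mu_x,\mu_z)-1$. At the suggested step sizes $0.99$, this means about $w<0.0101$, whereas their experiments use $w=0.85$ and $w=0.95$.

This paper shows how much of that gap a worst-case theorem can close when $\epsilon>0$. We first find the exact threshold for general penalties, which is about $0.1015$ at the suggested step sizes. We then turn to hard thresholding, the subject of our main result. For step sizes in $[3/4,1]$, its worst-case threshold has the exact order

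$$\sqrt{1-\mu_z}+\kappa^{-2},$$

where $\kappa$ bounds the condition number of $\mathbf A$. The dependence on $\kappa$ has no noiseless counterpart, since for $\epsilon=0$ the iterates depend only on the affine set $\mathcal A_0$.

Section II states the results and compares them with earlier work. Section III presents the hard-thresholding example, and Section IV concludes. The longer proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm, $(t)_+=\max(t,0)$, $\delta_{\mathcal C}$ is the indicator function of $\mathcal C$, and $\mathcal P$ is the projection onto $\mathcal A_\epsilon$. The matrix $\mathbf A$ has full row rank, and its condition number is the ratio of the largest to the smallest of its $m$ singular values. We assume $0\le w\le1$ and, unless stated otherwise, $\epsilon>0$.

## II. Admissible Extrapolation Weights

### A. Background on IPP

Let $J:\mathbb R^n\to[0,\infty)$ be lower semicontinuous, let $\alpha>0$, and let $\mu_x,\mu_z\in(0,1]$. One iteration of IPP is

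$$\begin{cases}\tilde{\mathbf x}_k=\mathbf x_k+w(\mathbf x_k-\mathbf x_{k-1})\\ \mathbf z_{k+1}\in\operatorname{prox}_{\mu_z\alpha J}\big((1-\mu_z)\mathbf z_k+\mu_z\tilde{\mathbf x}_k\big)\\ \mathbf x_{k+1}=\mathcal P\big((1-\mu_x)\mathbf x_k+\mu_x\mathbf z_{k+1}\big).\end{cases}\tag{2}$$

The case $\mu_x=\mu_z=1$ is the *unrelaxed* iteration [1, Eq. (14)]. The *standard start* is $\mathbf x_0=\mathbf z_0=\mathbf A^\dagger\mathbf y$, with $\mathbf x_{-1}=\mathbf x_0$. An *inner loop* repeats (2) until $\|\mathbf x_k-\mathbf x_{k-1}\|\le\tau$. Then $\alpha$ is reduced, and the next inner loop continues from the current state.

For $J=\|\cdot\|_0$, the proximal map is hard thresholding at level $\lambda=\sqrt{2\mu_z\alpha}$, with ties broken arbitrarily. Following [1], we call this case IPP-Hard.

The cost of an inner loop is

$$F(\mathbf x,\mathbf z)=\alpha J(\mathbf z)+\delta_{\mathcal A_\epsilon}(\mathbf x)+\tfrac12\|\mathbf x-\mathbf z\|^2 .$$

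We say that the loop *converges* if, when it is continued indefinitely, $\sum_k\|\mathbf x_{k+1}-\mathbf x_k\|<\infty$ and every cluster point of $(\mathbf x_k,\mathbf z_k)$ is a critical point of $F$. If $\mu_z<1$, we also require $\mathbf z_k$ to converge.

Put $p=1/\mu_z-1$, $q=1/\mu_x-1$, $F_k=F(\mathbf x_k,\mathbf z_k)$, and

$$\mathbf d_k=\mathbf x_k-\mathbf x_{k-1},\qquad \mathbf e_k=\mathbf z_k-\mathbf z_{k-1},\qquad \mathbf g_k=\mathbf z_k-\mathbf x_k-q\mathbf d_k .$$

For $k\ge1$, the projection step says exactly that $\mathbf g_k$ lies in the normal cone of $\mathcal A_\epsilon$ at $\mathbf x_k$. We always take $\mathbf x_0\in\mathcal A_\epsilon$, so $a_k\triangleq\langle\mathbf g_k,\mathbf d_k\rangle\ge0$. Moreover,

$$\mathbf e_{k+1}=(1+q)\mathbf d_{k+1}-q\mathbf d_k+\mathbf g_{k+1}-\mathbf g_k .\tag{3}$$

**Lemma 1.** *Let $D_k=\frac p2\|\mathbf e_k\|^2+\frac{1+2q}2\|\mathbf d_k\|^2+a_k$. Within an inner loop,*

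$$F_{k+1}+D_{k+1}\le F_k+w\langle\mathbf d_k,\mathbf e_{k+1}\rangle .\tag{4}$$

*Proof:* The point $\mathbf z_{k+1}$ minimizes $\alpha J(\mathbf z)+\frac12\|\mathbf z-\tilde{\mathbf x}_k\|^2+\frac p2\|\mathbf z-\mathbf z_k\|^2$. Comparison with $\mathbf z_k$ gives

$$F(\mathbf x_k,\mathbf z_{k+1})+\tfrac p2\|\mathbf e_{k+1}\|^2\le F_k+w\langle\mathbf d_k,\mathbf e_{k+1}\rangle .$$

Expanding squares gives $F(\mathbf x_k,\mathbf z_{k+1})-F_{k+1}=\frac{1+2q}2\|\mathbf d_{k+1}\|^2+a_{k+1}$. ∎

### B. General penalties

Define

$$w^\star\triangleq\sqrt{p(1+2q)}=\sqrt{(1/\mu_z-1)(2/\mu_x-1)} .$$

**Theorem 1.** *Let $0<\mu_z<1$, $0<\mu_x\le1$, and $\alpha,\epsilon>0$.*

*(a) Let $w<w^\star$. If $J$ is semialgebraic, every inner loop with bounded iterates converges, from any starting state with $\mathbf x_0\in\mathcal A_\epsilon$. For $J=\|\cdot\|_0$, boundedness need not be assumed.*

*(b) Let $w^\star<w\le1$. There is an instance with $m=1$, $n=3$, and a bounded, nonnegative, lower semicontinuous, semialgebraic $J$ for which (2) has a periodic orbit with $\mathbf x_{k+1}\ne\mathbf x_k$ for all $k$. The proximal map is single-valued along this orbit.*

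*Proof:* See Appendices A and B.

**Remark 1.** The condition in [1] is $w<\min(p,q)$. For $\mu_x=\mu_z=0.99$, Theorem 1 replaces the bound $1/99$ by $\sqrt{101}/99$. Any larger bound must use further properties of $J$ or of the starting state. The penalty in part (b) is piecewise constant and not separable.

**Remark 2.** Lemma 2 of [1] derives boundedness of the iterates from boundedness of $\mathcal A_\epsilon$. That set contains a line when $m<n$, which is why part (a) assumes boundedness for general $J$.

### C. Hard thresholding

The matrix in Theorem 1(b) has condition number one, so good conditioning does not help for general penalties. It does help for hard thresholding.

**Theorem 2.** *Let $\mu_x,\mu_z\in[3/4,1]$, and let $\mathbf A$ have condition number at most $\kappa$. If*

$$w\le\frac1{6000\,\kappa^2},$$

*then every inner loop of IPP-Hard, run from the standard start, converges.*

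*Proof:* See Appendix C.

Up to a constant factor, Theorems 1(a) and 2 cover every safe weight.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\mu_x,\mu_z\in[3/4,1]$, $\kappa\ge1$, $\alpha,\epsilon>0$, and*

$$C\big(\sqrt{1-\mu_z}+\kappa^{-2}\big)\le w\le1 .\tag{5}$$

*Then there are $n\le C/w^2$, a matrix $\mathbf A\in\mathbb R^{(n-1)\times n}$ of condition number $\kappa$, and a vector $\mathbf y$ for which the inner loop of IPP-Hard with parameter $\alpha$, run from the standard start, behaves as follows:*

- *The supports of $\mathbf z_1,\mathbf z_2,\ldots$ have period three, and $\mathbf z_3=\mathbf z_6=\cdots=\mathbf 0$.*
- *$\|\mathbf x_{k+1}-\mathbf x_k\|\ge\lambda/C$ for all $k\ge0$, so the loop never stops if $\tau<\lambda/C$.*

*Proof:* See Section III and Appendix D.

Let $w_{\rm H}(\kappa,\mu_x,\mu_z)$ be the supremum of all $\bar w\le1$ such that, for every $w\le\bar w$, every inner loop of IPP-Hard from the standard start converges on every instance of condition number at most $\kappa$. Since $w^\star\ge\sqrt{1-\mu_z}$, the three theorems give our main result.

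**Corollary 1.** *For $\mu_x,\mu_z\in[3/4,1]$ and $\kappa\ge1$,*

$$\frac{\sqrt{1-\mu_z}+\kappa^{-2}}{6001}\le w_{\rm H}(\kappa,\mu_x,\mu_z)\le C\big(\sqrt{1-\mu_z}+\kappa^{-2}\big).$$

**Remark 3.** These failures require $\epsilon>0$ when $w$ is small. If $\epsilon=0$, every normal $\mathbf g_j$ is orthogonal to every $\mathbf d_k$. Summing (4) and using (3) then gives $\sum_k\|\mathbf d_k\|^2<\infty$ for all $w<1/2$ and all $\mathbf A$. In contrast, for any $\epsilon>0$ and any $w\in(0,1]$, unrelaxed IPP-Hard fails on a matrix of condition number $O(w^{-1/2})$.

**Remark 4.** The constants are not optimized. In particular, $C$ is too large for Theorem 3 to apply at $\mu_z=0.99$. Corollary 1 identifies the order of the threshold as $\mu_z\to1$ and $\kappa\to\infty$, including the unrelaxed iteration that [1] sets out to approximate.

### D. Relation to prior art

*1) Sufficient conditions:* Boţ, Csetnek and László [3] and Ochs [4] analyze inertial methods with a non-convex proximal step. The bound $1/2$ in Remark 3 is familiar from that literature. There, inertia follows the displacement of the non-convex block itself, whereas IPP produces the mixed product in (4). Inertial block methods are studied in [5]–[7]. Theorem 1(a) is a routine argument of the same kind, and our contribution to Theorem 1 is its sharpness.

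The closest earlier bound is due to Wen, Chen and Pong [8]. Unrelaxed IPP is an extrapolated projected gradient method for the Moreau envelope of $\alpha J$. If the shrinkage has Lipschitz constant $\ell\in[1,2]$, their condition becomes $w<\ell^{-1/2}$. This admits $w=0.95$ for the SCAD shrinkages recommended in [1], which our counterexamples do not concern. It gives no positive range for hard thresholding, which is discontinuous. We know of no earlier bound on $w$ in terms of the conditioning of the constraint.

*2) Cycles:* Cycles of the heavy-ball method were constructed by Lessard, Recht and Packard [9] and by Goujaud, Taylor and Dieuleveut [10]. Appendix B borrows the regular polygon of [10], and it defines a penalty from finitely many subgradient inequalities in the classical way [11]. In our orbit, the polygon serves as a clock, and the energy is supplied by a collision with the boundary of $\mathcal A_\epsilon$.

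## III. A Non-Convergent Hard-Thresholding Instance

In this example, the cross-section of $\mathcal A_\epsilon$ is a needle of length $2$ and radius $1/\kappa$. When the iterate reaches the tip at speed, extrapolation pushes a large group of entries below the threshold. Their removal displaces the iterate along $\ker\mathbf A$ and restarts the motion. The overshoot has order $w$, while the points of the tip that matter lie within $O(\kappa^{-2})$ of each other. This accounts for the term $\kappa^{-2}$ in (5).

Let $\theta>0$ be a sufficiently small absolute constant, and put $C=\theta^{-4}$. Rescaling the signal, and then the pair $(\mathbf A,\mathbf y)$, lets us assume $\lambda=1/\theta$ and $\epsilon=1$. Set

$$L=\lceil1/(\theta w)\rceil,\qquad n=L^2+3,\qquad G=\{2,\ldots,L^2+1\}.$$

Define $\mathbf U=[\mathbf u_1,\mathbf u_2]\in\mathbb R^{n\times2}$ by its rows. Row $1$ is $2\theta(1,-1)$, and each row in $G$ is $\frac\theta L(1,\frac8L)$. If $\mathbf U_0$ consists of these $L^2+1$ rows, the last two rows form the matrix $(\mathbf I-\mathbf U_0^T\mathbf U_0)^{1/2}=\mathbf I+O(\theta^2)$. Thus $\mathbf U^T\mathbf U=\mathbf I$.

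Define $\mathbf x^\circ$ by

$$x_1^\circ=\lambda+\tfrac{11}2\theta,\qquad x_i^\circ=\lambda+\frac{\theta w}{4L}\quad(i\in G),\qquad \mathbf U^T\mathbf x^\circ=(L+1,0)^T .$$

Entry $1$ and the group $G$ contribute $(2,-2)$ and $(L,8)$ to $\mathbf U^T\mathbf x^\circ$, up to $O(\theta^2)$. The last equation therefore determines the remaining two entries, and they are $O(1)$.

Let the rows of $\mathbf A$ be $\mathbf u_1^T$ and $\kappa$ times an orthonormal basis of $\ker\mathbf U^T$. Put $\mathbf y=\mathbf A(\mathbf x^\circ+\mathbf u_1)$. The condition number of $\mathbf A$ is $\kappa$. In the coordinates

$$\mathbf x=\mathbf x^\circ+\xi\mathbf u_1+\eta\mathbf u_2+\mathbf r,\qquad \mathbf U^T\mathbf r=\mathbf 0,$$

the constraint is

$$(\xi-1)^2+\kappa^2\|\mathbf r\|^2\le1 .\tag{6}$$

Since $\mathbf u_2$ spans $\ker\mathbf A$ and is orthogonal to $\mathbf x^\circ$, the standard start is $(\xi,\eta,\mathbf r)=(1,0,\mathbf 0)$.

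Say that a point is *at the tip* if $0\le\xi\le\theta w$ and $\|\mathbf r\|\le\theta^2w$. Appendix D proves that the run follows Table I forever.

TABLE I: The three phases, for $k\ge1$.

| $k \bmod 3$ | Support of $\mathbf z_k$ | Position of $\mathbf x_k$ | Range of $\eta_k$ |
|---|---|---|---|
| 1 | $\{1\}\cup G$ | $0.7\le\xi_k\le1.1$ | $[4.4,\ 6.1]$ |
| 2 | $G$ | at the tip | $[7,\ 8.1]$ |
| 0 | $\emptyset$ | at the tip | $[-0.1,\ 2.1]$ |

## IV. Conclusions and Future Works

With a nonzero error bound, the convergence range of [1] extends to $w<w^\star$ for bounded runs. For general penalties and starting states, no weight in $(w^\star,1]$ is safe. For hard thresholding with step sizes in $[3/4,1]$, the worst-case range has order $\sqrt{1-\mu_z}+\kappa^{-2}$. A guarantee for constant weights as $\mu_z\to1$ must therefore use more information, such as the conditioning of $\mathbf A$ or the Lipschitz constant of the shrinkage.

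We have not settled the boundary case $w=w^\star$ or the best constants in Corollary 1. It also remains open whether comparable oscillations occur with non-negligible probability for random matrices.

## Appendix A
## Proof of Theorem 1(a)

We use the following form of the Kurdyka–Łojasiewicz inequality [12]. Let $H$ be proper, lower semicontinuous and semialgebraic, let $\mathcal B$ be bounded, and let $H^*\in\mathbb R$. There are $c,\zeta>0$ and $\vartheta\in[1/2,1)$ such that

$$\operatorname{dist}(\mathbf 0,\partial H(\mathbf u))\ge c\,(H(\mathbf u)-H^*)^\vartheta\tag{7}$$

whenever $\mathbf u\in\mathcal B$ and $H^*<H(\mathbf u)<H^*+\zeta$. The next lemma adapts the standard argument of [13].

**Lemma 2.** *Suppose that there are numbers $E_k$, numbers $\sigma_k\ge0$, and a constant $B>0$ such that, for all large $k$,*

$$F_k\le E_k\le F_k+B\sigma_k^2,\qquad \sigma_{k+1}^2\le B(E_k-E_{k+1}),$$

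$$\|\mathbf d_k\|+\|\mathbf d_{k-1}\|+\sqrt p\,\|\mathbf e_k\|\le B\sigma_k .$$

*If $J$ is semialgebraic and the iterates are bounded, or if $J=\|\cdot\|_0$, then the inner loop converges.*

*Proof:* The sequence $E_k$ eventually decreases to some $F^*\ge0$. Hence $\sigma_k\to0$ and $F_k\to F^*$. The optimality conditions for (2) give

$$\big(-q\mathbf d_k,\ w\mathbf d_{k-1}-\mathbf d_k-p\mathbf e_k\big)\in\partial F(\mathbf x_k,\mathbf z_k),\tag{8}$$

and this vector has norm $O(\sigma_k)$. For bounded iterates, (7) yields $(F_k-F^*)_+^\vartheta=O(\sigma_k)$.

For $J=\|\cdot\|_0$, we obtain the same estimate without boundedness. Fix a set $S$, and consider those $k$ for which $\mathbf z_k$ has support $S$. Let $\mathbb R^S$ be the corresponding coordinate subspace. Define $F_S$ by replacing $\alpha J$ in $F$ with $\alpha|S|+\delta_{\mathbb R^S}$. At these iterates, $F_S=F$, and (8) holds for $F_S$.

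Adding the same vector of $\ker\mathbf A\cap\mathbb R^S$ to both arguments leaves $F_S$ unchanged. The vectors $\mathbf x_k-\mathbf z_k$ and $\mathbf A\mathbf x_k$ are bounded, and hence so is $\mathbf A\mathbf z_k$. Such translations therefore move these iterates into a bounded set, where (7) applies to $F_S$. There are finitely many sets $S$, so the estimate follows.

In both cases, $(E_k-F^*)^\vartheta=O(\sigma_k)$. If $E_k$ reaches $F^*$, then $\sigma_k$ eventually vanishes. Otherwise, concavity gives a constant $c'>0$ with

$$(E_k-F^*)^{1-\vartheta}-(E_{k+1}-F^*)^{1-\vartheta}\ge c'\frac{\sigma_{k+1}^2}{\sigma_k}\ge c'(2\sigma_{k+1}-\sigma_k)$$

for large $k$. Summing shows that $\sum_k\sigma_k<\infty$. Thus $\mathbf x_k$ has finite length, and so does $\mathbf z_k$ if $p>0$.

The iterates are now bounded in both cases. If $\mathbf z_k\to\mathbf z^*$ along a subsequence, comparison with $\mathbf z^*$ in the proximal step gives $\limsup J(\mathbf z_k)\le J(\mathbf z^*)$ along it. Lower semicontinuity then gives $J(\mathbf z_k)\to J(\mathbf z^*)$. Passing to the limit in (8) proves criticality. ∎

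Now let $t=w/w^\star<1$. Young's inequality gives

$$w\langle\mathbf d_k,\mathbf e_{k+1}\rangle\le\tfrac t2\big(p\|\mathbf e_{k+1}\|^2+(1+2q)\|\mathbf d_k\|^2\big).$$

Set

$$E_k=F_k+\tfrac{(1+t)(1+2q)}4\|\mathbf d_k\|^2,\qquad \sigma_k^2=p\|\mathbf e_k\|^2+\|\mathbf d_k\|^2+\|\mathbf d_{k-1}\|^2 .$$

By (4), $E_k-E_{k+1}\ge\frac{1-t}4\sigma_{k+1}^2$, so Lemma 2 applies. ∎

## Appendix B
## Proof of Theorem 1(b)

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Take $\mathbf A=(1,0,0)$ and $y=-\epsilon$, so that $\mathcal A_\epsilon=[-2\epsilon,0]\times\mathbb C$. It suffices to construct an orbit for the half-space $(-\infty,0]\times\mathbb C$, because the whole construction can then be scaled to fit in $\mathcal A_\epsilon$.

Since $w^\star<w\le1$, we have $p<1\le1+2q$, and hence $w>p$. Therefore

$$\gamma\triangleq\frac{q+w/p}{1+q}>1 .$$

*1) The first coordinate.* We prescribe periodic scalars $x_k\le0$ and $g_k\ge0$, and put

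$$d_k=x_k-x_{k-1},\qquad z_k=x_k+qd_k+g_k,\qquad e_k=z_k-z_{k-1}.$$

A period begins with a *surge*, consisting of the steps $-M,\ldots,1$. For $-M\le k\le0$, take $d_k=\gamma^k$ and $g_k=0$, with $x_0=0$. Then take $x_1=0$ and $g_1=q+w/p$. Four stretches of $N$ steps follow:

1. Both $x_k$ and $g_k$ stay constant.
2. With $x_k=0$, the value $g_k$ decreases to zero in equal steps.
3. With $g_k=0$, the value $x_k$ decreases to $x_{-M-1}$ in equal steps.
4. Both $x_k$ and $g_k$ stay constant.

The period is $T=M+2+4N$. Whenever $g_k>0$, we have $x_k=d_k=0$. Thus the projection step holds in this coordinate, and $g_kd_k=0$. Call stretches 2 and 3, together with the first step of stretch 4, the *return*.

Put $u_k=pz_{k-1}+x_{k-1}+wd_{k-1}$. Then

$$u_{k+1}-u_k=pe_k-wd_{k-1}+(1+w)d_k .$$

The choice of $\gamma$ and $g_1$ gives $pe_k=wd_{k-1}$ for $-M<k\le1$. Also, $d_{-M-1}=0$ and $e_{-M}=(1+q)\gamma^{-M}$. Consequently, both $e_k$ and $u_{k+1}-u_k$ are nonnegative in the surge, $O(1/T)$ in the return, and zero elsewhere. In this appendix, constants may depend on $p,q,w,M$ but not on $N$.

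Summation by parts over one period gives

$$\begin{aligned}\Gamma\triangleq\sum_ku_ke_k&=\sum_k\Big(wd_{k-1}e_k-\tfrac p2e_k^2-\tfrac{1+2q}2d_k^2\Big)\\&=\frac{w^2-(w^\star)^2}{2p}\sum_{k=-M}^0\gamma^{2k}-\frac p2(1+q)^2\gamma^{-2M}+O(1/T).\end{aligned}$$

Fix $M$ so large that $\Gamma$ has a positive limit as $N\to\infty$.

Define $\psi_k$ on $\mathbb Z$ by $\psi_0=0$ and $\psi_k-\psi_{k-1}=u_ke_k$. Let

$$B_{k,l}=\psi_{k+l}-\psi_k-u_k(z_{k+l}-z_k).$$

This equals $\sum_{k<i\le k+l}(u_i-u_k)e_i$ for $l>0$, and $\sum_{k+l<i\le k}(u_k-u_i)e_i$ for $l<0$. In both cases it is a sum of at most $l^2$ products $e_i(u_{j+1}-u_j)$, over distinct pairs $(i,j)$ of indices between $k$ and $k+l$.

Let $0<|l|\le T/2$. If this index range misses the return, then $B_{k,l}\ge0$. If it misses the surge, then $B_{k,l}=O(l^2/T^2)$. If it meets both, then $|l|\ge N-1$, and $B_{k,l}=O(1)$ because $u_k$ and $z_k$ have variation $O(1)$ over a period. Hence, in all cases,

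$$B_{k,l}\ge-O(l^2/T^2).\tag{9}$$

*2) The complex coordinate.* Let $\omega=2\pi/T$, and put

$$X_k=\varrho\,\mathrm e^{\mathrm ik\omega},\qquad Z_k=X_k+q(X_k-X_{k-1}),$$

$$U_k=pZ_{k-1}+X_{k-1}+w(X_{k-1}-X_{k-2}).$$

The projection step holds in this unconstrained coordinate. The product $\overline{U_k}Z_k=\Lambda\mathrm e^{\mathrm i\varphi}$ does not depend on $k$. Its modulus $\Lambda$ is proportional to $\varrho^2$, and expansion in $\omega$ gives

$$\varphi=\frac{1+p+q-w}{1+p}\,\omega+O(\omega^2).$$

The leading coefficient is positive. For large $N$, we can thus choose $\varrho>0$ so that $\Lambda\sin\varphi=\Gamma/(2\pi)$. Then $\Lambda$ has exact order $T$.

*3) The penalty.* Set $\mathbf x_k=(x_k,X_k)$, $\mathbf z_k=(z_k,Z_k)$ and $\mathbf v_k=(u_k,U_k)$. The sequence $\phi_k=\psi_k-k\Gamma/T$ has period $T$. For $0<|l|\le T/2$ and $t=l\omega$,

$$\begin{aligned}&\phi_{k+l}-\phi_k-\langle\mathbf v_k,\mathbf z_{k+l}-\mathbf z_k\rangle\\&\qquad=B_{k,l}+\Lambda\big[(1-\cos t)\cos\varphi-(t-\sin t)\sin\varphi\big].\end{aligned}\tag{10}$$

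On $[-\pi,\pi]$, we have $1-\cos t\ge t^2/5$ and $|t-\sin t|\le t^2$. For large $N$, the bracket is therefore at least $t^2/10$. The last term of (10) is then at least a positive constant times $l^2/T$. By (9), the expression (10) is strictly positive for all such $k$ and $l$, once $N$ is large.

The points $\mathbf z_1,\ldots,\mathbf z_T$ are distinct. Define

$$\alpha J(\mathbf z_k)=\phi_k-\tfrac{1+p}2\|\mathbf z_k\|^2+c_0,$$

where $c_0$ makes these values nonnegative. Let $J$ equal a sufficiently large constant elsewhere. This function is bounded, lower semicontinuous and semialgebraic.

The proximal step that produces the $k$th iterate minimizes

$$\alpha J(\mathbf z)+\tfrac{1+p}2\|\mathbf z\|^2-\langle\mathbf v_k,\mathbf z\rangle .$$

The large constant excludes points outside the orbit, and the positivity of (10) makes $\mathbf z_k$ the unique minimizer. Thus the periodic sequence satisfies (2). Finally, $X_{k+1}\ne X_k$ for every $k$. ∎

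## Appendix C
## Proof of Theorem 2

The difficulty is that $\mathbf e_{k+1}$ can be large while $D_{k+1}$ is small. We bound the product in (4) using the whole past of the run. Put $\mathbf d_0=\mathbf e_0=\mathbf 0$, $D_0=0$, and

$$R_k=\sum_{i=0}^k2^{i-k}D_i .$$

**Lemma 3.** *Under the assumptions of Theorem 2, for every $k\ge0$,*

$$\langle\mathbf d_k,\mathbf e_{k+1}\rangle\le1500\,\kappa^2R_{k+1}.$$

*This holds even if the threshold changes between iterations.*

*Proof:* The case $k=0$ is trivial, so fix $k\ge1$. Write $l=k+1$ and $\mathbf g=\mathbf g_l$. Since $p,q\le1/3$, equation (3) gives

$$\langle\mathbf d_k,\mathbf e_l\rangle\le\tfrac43(D_k+D_l)+\langle\mathbf g,\mathbf d_k\rangle\le3R_l+\langle\mathbf g,\mathbf d_k\rangle .\tag{11}$$

We may therefore assume that $\mathbf g\ne\mathbf 0$.

Scale $(\mathbf A,\mathbf y,\epsilon)$ so that the singular values lie in $[1,\kappa]$. Let $\boldsymbol\rho_j=\mathbf A\mathbf x_j-\mathbf y$. For $j\ge1$, we have $\mathbf g_j=\nu_j\mathbf A^T\boldsymbol\rho_j$ with $\nu_j\ge0$, and $\|\boldsymbol\rho_j\|=\epsilon$ whenever $\nu_j>0$. Every residual has norm at most $\epsilon$, so

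$$\langle\mathbf g_j,\mathbf x_j-\mathbf x_i\rangle=\nu_j\langle\boldsymbol\rho_j,\boldsymbol\rho_j-\boldsymbol\rho_i\rangle\ge\tfrac{\nu_j}2\|\boldsymbol\rho_j-\boldsymbol\rho_i\|^2 .\tag{12}$$

Put $\nu=\nu_l>0$. We follow the heights of earlier iterates above the supporting hyperplane at $\mathbf x_l$, and their decrements:

$$h_j=\langle\mathbf g,\mathbf x_l-\mathbf x_j\rangle\in[0,2\nu\epsilon^2],\qquad f_j=\langle\mathbf g,\mathbf d_j\rangle=h_{j-1}-h_j .$$

Note that $h_k=a_l$ and $f_0=0$. For $1\le j\le k$, define

$$\Delta_j=\sum_{i=j-1}^l\big(\|\mathbf d_i\|+\sqrt p\,\|\mathbf e_i\|\big),\qquad \omega_j=12a_j+20\Delta_j^2 .$$

With $K=36\kappa^2$, we claim that

$$f_j\le w\,(f_{j-1})_++Kh_j+\omega_j .\tag{13}$$

*Case 1: $\|\boldsymbol\rho_l-\boldsymbol\rho_j\|>\epsilon/(3\kappa)$.* By (12), $h_j\ge\nu\epsilon^2/(18\kappa^2)$. Hence $f_j\le2\nu\epsilon^2\le Kh_j$.

*Case 2: $\nu_j\ge\nu/6$.* Young's inequality and (12) give

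$$f_j=\nu\langle\boldsymbol\rho_j,\boldsymbol\rho_j-\boldsymbol\rho_{j-1}\rangle+\nu\langle\boldsymbol\rho_l-\boldsymbol\rho_j,\boldsymbol\rho_j-\boldsymbol\rho_{j-1}\rangle\le6a_j+(h_j+6a_j).$$

*Case 3: neither of the above.* Here

$$\|\mathbf A^T\boldsymbol\rho_j-\mathbf A^T\boldsymbol\rho_l\|\le\epsilon/3\le\|\mathbf A^T\boldsymbol\rho_l\|/3 .$$

The cosine of the angle between these two vectors is thus at least $1/2$. Together with $\nu_j<\nu/6$, this yields

$$\|\mathbf g_j\|\le\tfrac14\|\mathbf g\|,\qquad \langle\mathbf g_j,\mathbf g\rangle\ge\tfrac12\|\mathbf g_j\|\,\|\mathbf g\|\ge2\|\mathbf g_j\|^2 .\tag{14}$$

We now use the fact that hard thresholding either keeps an entry or sets it to zero. For $i\ge1$, let $I_i$ be the zero set of $\mathbf z_i$, and put

$$\mathbf b_i=w\mathbf d_{i-1}-(1+q)\mathbf d_i-p\mathbf e_i,\qquad \mathbf c_i=\mathbf x_i+q\mathbf d_i .$$

On $I_i$, we have $\mathbf g_i=-\mathbf c_i$. Off $I_i$, we have $(1+p)\mathbf z_i=p\mathbf z_{i-1}+\tilde{\mathbf x}_{i-1}$, which means that $\mathbf g_i=\mathbf b_i$.

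Each of $\|\mathbf b_j\|$, $\|\mathbf b_l\|$ and $\|\mathbf c_l-\mathbf c_j\|$ is at most $2\Delta_j$. On $I_j$, every entry of $\mathbf g$ equals the corresponding entry of either $\mathbf b_l$ or $\mathbf g_j+\mathbf c_j-\mathbf c_l$. The restriction of $\mathbf g$ to $I_j$ therefore has norm at most $\|\mathbf g_j\|+4\Delta_j$. Since $\mathbf g_j-\mathbf b_j$ is supported on $I_j$,

$$\langle\mathbf g_j-\mathbf b_j,\mathbf g\rangle\le(\|\mathbf g_j\|+2\Delta_j)(\|\mathbf g_j\|+4\Delta_j)\le2\|\mathbf g_j\|^2+17\Delta_j^2 .$$

By (14), $-\langle\mathbf b_j,\mathbf g\rangle\le17\Delta_j^2$, and so

$$(1+q)f_j\le wf_{j-1}+p\|\mathbf e_j\|\,\|\mathbf g\|+17\Delta_j^2 .$$

Again by (14),

$$\sqrt p\,\|\mathbf g\|\le\tfrac43\sqrt p\,\|\mathbf g-\mathbf g_j\|\le\tfrac43\sqrt p\,\big(\|\mathbf z_l-\mathbf z_j\|+2\Delta_j\big)\le3\Delta_j .$$

Thus $p\|\mathbf e_j\|\,\|\mathbf g\|\le3\Delta_j^2$, which completes the proof of (13).

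To solve (13), let $s_j=(f_j-2Kh_j)_+$, so that $s_0=0$. Since $(f_{j-1})_+\le s_{j-1}+2K(h_j+f_j)$, we obtain

$$(1-2Kw)f_j\le ws_{j-1}+K(1+2w)h_j+\omega_j .$$

The assumption on $w$ implies $Kw\le1/8$. Hence $1-2Kw\ge3/4$ and $1+2w\le2(1-2Kw)$. It follows that $s_j\le\frac43(ws_{j-1}+\omega_j)$, and therefore

$$f_k\le2Ka_l+\tfrac43\sum_{i=0}^{k-1}(4w/3)^i\,\omega_{k-i}.$$

We have $a_{k-i}\le2^{i+1}R_l$. By Cauchy–Schwarz, $\Delta_{k-i}^2\le4(i+3)2^{i+2}R_l$. Thus $\omega_{k-i}\le328(i+3)2^iR_l$. Since $8w/3\le1/108$,

$$f_k\le\Big(72\kappa^2+\tfrac43\cdot328\sum_{i\ge0}\frac{i+3}{108^i}\Big)R_l\le(72\kappa^2+1330)R_l .$$

Substitution in (11) proves the lemma. ∎

Now fix an inner loop and continue it indefinitely. Put $E_k=F_k+R_k/2$. Since $D_{k+1}=R_{k+1}-R_k/2$ and $1500\kappa^2w\le1/4$, Lemmas 1 and 3 give

$$E_{k+1}+\tfrac14R_{k+1}\le E_k .$$

Lemma 2, with $\sigma_k=\sqrt{R_k}$, completes the proof. ∎

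## Appendix D
## Proof of Theorem 3

We use the instance of Section III. All implied constants are absolute, and $\theta$ is chosen small enough relative to them. Condition (5) gives

$$1-\mu_z\le\theta^8w^2,\qquad \kappa^{-2}\le\theta^4w,\qquad \theta w/2\le1/L\le\theta w .\tag{15}$$

Permutations of $G$ preserve the instance. No thresholding ties will occur, so all iterates are constant on $G$.

*1) The projection.* By (6), the projection of $(\xi',\eta',\mathbf r')$ is given, for some $\nu\ge0$, by

$$\xi-1=\frac{\xi'-1}{1+\nu},\qquad \eta=\eta',\qquad \mathbf r=\frac{\mathbf r'}{1+\nu\kappa^2}.$$

In particular, $\xi$ lies between $\xi'$ and $1$. If $\xi'<0$, feasibility forces $\nu\ge|\xi'|$, and (6) holds with equality. Then

$$\|\mathbf r\|\le\frac{\|\mathbf r'\|}{\kappa^2|\xi'|},\qquad 0\le\xi\le1-(1-\xi)^2=\kappa^2\|\mathbf r\|^2 .$$

If also $\|\mathbf r'\|=O(|\xi'|/\theta)$, then (15) gives $\|\mathbf r\|=O(\theta^3w)$ and $\xi=O(\theta^2w)$. Such a projection is at the tip.

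*2) The entries near the threshold.* For a feasible point that is constant on $G$, write its first entry as $\lambda+2\theta\beta$ and its entries in $G$ as $\lambda+\theta\chi/L$. Then

$$\beta=\xi-\eta+\tfrac{11}4+O(\|\mathbf r\|/\theta),\qquad \chi=\xi+\tfrac w4+\tfrac{8\eta}L+O(\|\mathbf r\|/\theta).$$

Here we used $L|r_i|\le\|\mathbf r\|$ for $i\in G$. Feasibility gives $\|\mathbf r\|\le1/\kappa\le\theta^2$. The standard start and the phases of Table I therefore have the following values, all of which are $O(1)$.

| Point | $\beta$ | $\chi-w/4$ |
|---|---|---|
| Standard start | $15/4$ | $1$ |
| Phase 1 | in $[-2.7,-0.5]$ | in $[0.6,1.2]$ |
| Phase 2 | $\le-4$ | $O(\theta w)$ |
| Phase 0 | $\ge0.6$ | $O(\theta w)$ |

*3) The thresholding step.* We prove Table I by induction, together with $\|\mathbf z_k\|_\infty\le2\lambda$. The latter bound holds for $k=0$. Assume both statements up to time $k$, and let $\tilde\beta,\tilde\chi$ be the values for $\tilde{\mathbf x}_k$. The preceding table gives three cases:

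- If $k\equiv0\pmod 3$, including $k=0$, then $\tilde\beta\ge0.6$ and $\tilde\chi\ge w/5$.
- If $k\equiv1\pmod 3$, then $\tilde\beta\le-0.5$ and $\tilde\chi\ge w/4+0.6-0.4w\ge w/5$.
- If $k\equiv2\pmod 3$, then $\tilde\beta\le-4$ and $\tilde\chi\le w/4-0.6w+O(\theta w)\le-w/5$.

Each entry of $\tilde{\mathbf x}_k$ in $\{1\}\cup G$ is thus positive and at distance at least $\theta w/(5L)\ge\theta^2w^2/10$ from $\lambda$. The argument of the thresholding operator differs from $\tilde{\mathbf x}_k$ in each entry by at most

$$(1-\mu_z)\|\mathbf z_k-\tilde{\mathbf x}_k\|_\infty\le4\theta^7w^2 .$$

This changes none of the comparisons with $\lambda$. The last two entries are $O(1)$, hence below $\lambda$ in magnitude, and are always removed.

The support of $\mathbf z_{k+1}$ in the three cases is therefore $\{1\}\cup G$, $G$, and $\emptyset$, respectively. A retained first entry equals $\lambda+O(\theta)$, and retained entries in $G$ equal $\lambda+O(\theta/L)$. Hence $\|\mathbf z_{k+1}\|_\infty\le2\lambda$. Up to $O(\theta^2)$, the coordinates $(\xi,\eta)$ of $\mathbf z_{k+1}$ are, respectively,

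$$(1,6),\qquad(-1,8),\qquad(-L-1,0).$$

*4) The projection step.* Let $(\xi',\eta',\mathbf r')$ be the coordinates of $(1-\mu_x)\mathbf x_k+\mu_x\mathbf z_{k+1}$. Using $\mu_x\ge3/4$ and part 1, we obtain the following.

- If $k\equiv0$, then $\xi'\in[0.7,1.1]$ and $\eta'\in[4.4,6.1]$. The projection preserves both ranges, so $\mathbf x_{k+1}$ is in phase 1.
- If $k\equiv1$, then $\xi'\le-0.4$, $\eta'\in[7,8.1]$ and $\|\mathbf r'\|=O(1/\theta)$. The projection is at the tip, so $\mathbf x_{k+1}$ is in phase 2.
- If $k\equiv2$, then $\xi'\le-L/2$, $\eta'\in[-0.1,2.1]$ and $\|\mathbf r'\|=O(L/\theta)$. The projection is at the tip, so $\mathbf x_{k+1}$ is in phase 0.

This completes the induction. The ranges in Table I, together with $\eta_0=0$, give

$$\|\mathbf x_{k+1}-\mathbf x_k\|\ge|\eta_{k+1}-\eta_k|\ge0.9=0.9\,\theta\lambda\ge\lambda/C .$$

Finally, $n\le4/(\theta w)^2+3\le C/w^2$. ∎

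## References

[1] F. Ghayem, M. Sadeghi, M. Babaie-Zadeh, S. Chatterjee, M. Skoglund, and C. Jutten, "Sparse signal recovery using iterative proximal projection," *IEEE Trans. Signal Process.*, vol. 66, no. 4, pp. 879–894, 2018.

[2] M. Sadeghi and M. Babaie-Zadeh, "Iterative sparsification-projection: Fast and robust sparse signal approximation," *IEEE Trans. Signal Process.*, vol. 64, no. 21, pp. 5536–5548, 2016.

[3] R. I. Boţ, E. R. Csetnek, and S. C. László, "An inertial forward-backward algorithm for the minimization of the sum of two nonconvex functions," *EURO J. Comput. Optim.*, vol. 4, 2016, arXiv:1410.0641.

[4] P. Ochs, "Local convergence of the heavy-ball method and iPiano for non-convex optimization," *J. Optim. Theory Appl.*, vol. 177, 2018, arXiv:1606.09070.

[5] T. Pock and S. Sabach, "Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems," *SIAM J. Imaging Sci.*, vol. 9, no. 4, 2016, arXiv:1702.02505.

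[6] Y. Xu and W. Yin, "A globally convergent algorithm for nonconvex optimization based on block coordinate update," *J. Sci. Comput.*, vol. 72, 2017.

[7] L. T. K. Hien, D. N. Phan, and N. Gillis, "An inertial block majorization minimization framework for nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, vol. 24, 2023, arXiv:2010.12133.

[8] B. Wen, X. Chen, and T. K. Pong, "Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems," *SIAM J. Optim.*, vol. 27, no. 1, 2017, arXiv:1512.09302.

[9] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," *Math. Program.*, 2025.

[11] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, vol. 17, no. 3, pp. 497–510, 1966.

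[12] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, no. 2, pp. 556–572, 2007.

[13] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods," *Math. Program.*, vol. 137, pp. 91–129, 2013.
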